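\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Locality in Online Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly seeds a node of a sparse inhomogeneous random graph and earns the size of its component, but sees only the unlabelled ball of radius $r$ around the seed. We determine the cost of this restriction for models with no structure beyond bounded positive edge intensities and a gap from criticality. Although the part of a cascade that lies outside the ball decays only exponentially in $r$, the law of the ball determines the normalized influence of the seed up to an error $r^{-r/2}e^{O(r)}$, and this rate is optimal. An algorithm based on Pad\'e extrapolation has normalized quantile regret $O(\sqrt T\log T)+T\,r^{-r/2}e^{O(r)}$, and we prove a matching lower bound, up to the logarithm, in both the subcritical and the supercritical regime. Hence the radius needed for regret $T^{1/2+o(1)}$ is $(1+o(1))\log T/\log\log T$, with a leading constant that does not depend on the model parameters. For positive semidefinite intensity matrices the optimal error is $r^{-r}e^{O(r)}$, and the required radius is halved.
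\end{abstract}

\section{Introduction}

The influence of a node in a network is a global quantity, while the data available about it are usually local. Olkhovskaya, Neu and Lugosi \cite{ONL} proposed a sequential model of this tension. In each of $T$ rounds a learner selects a node, a fresh random graph is drawn, and the learner earns the size of the component of that node but observes only its degree. For Chung--Lu graphs and a family of block models, they showed that this is enough for quantile regret of order $\sqrt T$, up to logarithms. They also pointed out that degrees can mislead in other models, and suggested observing a wider neighborhood.

In this paper we ask what each additional hop of visibility is worth when the model has no special structure. There is a natural guess. In an Erd\H{o}s--R\'enyi graph of mean degree $d<1$, a ball of radius $r$ misses about $d^{r+1}/(1-d)$ nodes of the component on average. One therefore expects every hop to gain a constant factor, so that $\sqrt T$ regret should need a radius of order $\log T$, with a constant depending on the distance from criticality.

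We show that this guess is wrong. The optimal error at radius $r$ is $r^{-r/2}e^{O(r)}$, so the $r$-th hop is worth a factor of about $\sqrt r$. If $r=(\xi+o(1))\log T/\log\log T$, the minimax normalized regret is
\[
T^{\max\{1/2,\;1-\xi/2\}+o(1)}.
\]
For positive semidefinite models, which include Chung--Lu graphs and the assortative block models of \cite{ONL}, the term $1-\xi/2$ becomes $1-\xi$. These exponents are the same on both sides of the phase transition. No assumption is made on the rank, the number of communities or the smoothness of the model.

The upper bound comes from extrapolating the cascade beyond the observed ball. We write the influence as the value at $z=1$ of a generating function whose first $r$ coefficients are observable, and prove that this function is a quotient of entire functions whose growth does not depend on the dimension of the model. A linear program then recovers the value stably. For the lower bound we construct two large classes of nodes that look identical up to distance $r$, yet differ in influence by as much as the upper bound permits.

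The closest earlier work is the extended version \cite{LNO} of \cite{ONL}. It treats general bounded kernels in a known regime by observing a censored component size. Its exploration visits up to order $\log T$ nodes in the subcritical case, and a number growing slowly with the size of the graph in the supercritical case, and it may travel equally far from the seed. Alimohammadi, Borgs and Saberi \cite{ABS} and van der Hofstad \cite{vdH} give conditions under which outbreak probabilities and giant components are determined by local limits. These results cover more general graphs, but are qualitative in the radius. Other work on online influence maximization assumes feedback from the whole cascade \cite{WC,WKVV}, or counts only immediate neighbors as reward \cite{CV}. We know of no earlier $\sqrt T$-type guarantee for general kernels at radius $o(\log T)$, and of no matching lower bound.

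Several of our tools are classical. Meromorphic continuation of the generating function of an orbit near an attracting fixed point goes back to Fatou \cite{Fatou} and Latt\`es \cite{Lattes}. We obtain it by Carleman linearization \cite{Carleman}, and what we add is a dimension-free growth bound. In the subcritical case our rates are analogous to the superlinear convergence of conjugate gradients for Hilbert--Schmidt and trace-class perturbations of the identity \cite{Winther}. Our estimator is a constrained Pad\'e approximant \cite{BGM}, fitted by convex programming in the spirit of the adaptive filters of \cite{JN}. The lower bound uses complex Riesz products and the link between branching processes and color refinement, for which see \cite{HHL}.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:local} states the results relating local and global influence. Section~\ref{sec:alg} gives the algorithm and the regret bounds, which are proved in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:disc}. The appendices contain the remaining proofs.

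\section{Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,n\}$, let $\overline A$ be a symmetric $n\times n$ matrix, and put $A=\overline A/n$. In the random graph $G(n,A)$, distinct nodes $i,j$ are joined with probability $A_{ij}$, independently over pairs. Fix an integer $r\ge1$. Round $t=1,\dots,T$ proceeds as follows:
\begin{enumerate}
\item the learner, who does not know $A$, chooses a node $a_t\in V$;
\item an independent copy $G_t$ of $G(n,A)$ is drawn;
\item the learner sees the ball of radius $r$ around $a_t$ in $G_t$, as an unlabelled rooted graph;
\item the learner earns, without observing it, the size of the component of $a_t$ in $G_t$.
\end{enumerate}
For $r=1$ and large $n$, this is the degree feedback of \cite{ONL}.

Write $\cC_a$ for the component of $a$, and let $c_a=\E|\cC_a|$ and $c^*=\max_a c_a$. For $\alpha\in(0,1)$, let $c^*_\alpha$ be the $\lceil(1-\alpha)n\rceil$-th smallest of the numbers $c_a$. As in \cite{ONL}, performance is measured by the \emph{$\alpha$-quantile regret}
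\[
R_T^\alpha=\E\sum_{t=1}^T\bigl(c^*_\alpha-c_{a_t}\bigr).
\]

\subsection{General models}

Fix $\gamma,\ell,L>0$ with $\ell<1-\gamma$ and $L>1+\gamma$. Let $\lambda$ be the largest eigenvalue of $A$.

\begin{assumption}\label{ass:1}
We have $\ell\le\overline A_{ij}\le L$ for all $i,j$. Moreover, either $\lambda\le1-\gamma$ (the subcritical regime) or $\lambda\ge1+\gamma$ (the supercritical regime).
\end{assumption}

Let $\cA_2$ be the class of matrices $A$ satisfying Assumption~\ref{ass:1}. A \emph{constant} is a positive number that depends only on $\gamma,\ell,L$. The constants $c$ and $C$ may change from line to line. Except in Corollary~\ref{cor:main} and in exponents of $T$, the symbol $o(1)$ below refers to $n\to\infty$ with the other parameters fixed, uniformly over matrices and nodes.

\subsection{Positive semidefinite models}

\begin{assumption}\label{ass:2}
The matrix $A$ is positive semidefinite.
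\end{assumption}

Let $\cA_1\subset\cA_2$ be the class satisfying both assumptions. Assumption~\ref{ass:2} holds for Chung--Lu models $\overline A=ww^\top$. It also holds for block models with a common intensity between communities and larger intensities within them. We treat the classes $\cA_p$, $p\in\{1,2\}$, together. The index records that the eigenvalues of $A\in\cA_p$ have $\ell^p$-norm at most $L$. The minimax normalized regret is
\[
\mathcal R_p(T,r)=\limsup_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{A\in\cA_p}\ \frac{R_T^\alpha}{c^*}.
\]

\section{From local to global influence}\label{sec:local}

Consider the branching process with type set $V$ in which an individual of type $i$ has $\mathrm{Poi}(A_{ij})$ children of type $j$, independently over $j$. We write $\PP_a$ and $\E_a$ when it starts from one individual of type $a$. Let $Z_k$ be the size of generation $k$, and let $\rho_a$ be the survival probability. Put $X_0=1$ and, for $k\ge1$,
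\begin{equation}\label{eq:X}
X_k=\begin{cases}
Z_k&\text{in the subcritical regime,}\\
\mathbb I\{Z_k>0\}-\mathbb I\{Z_{k-1}>0\}&\text{in the supercritical regime.}
\end{cases}
\end{equation}
Define
\[
F_a(z)=\sum_{k\ge0}\E_a[X_k]\,z^k,\qquad v_a=F_a(1).
\]
We call $v_a$ the \emph{score} of $a$. It is the expected total progeny in the subcritical regime, and it equals $\rho_a$ in the supercritical regime. The following lemma is a uniform version of standard facts, proved in Appendix~\ref{app:bp}.

\begin{lemma}\label{lem:limit}
Let $A\in\cA_2$. The unlabelled ball of radius $r$ around $a$ is within total variation distance $o(1)$ of the unlabelled tree formed by generations $0,\dots,r$ under $\PP_a$. Moreover, $c\le v_a\le C$ and
\[
c_a=\Gamma\,(v_a+o(1)),
\]
where $\Gamma=1$ in the subcritical regime and $\Gamma=\sum_b\rho_b$ in the supercritical regime.
\end{lemma}

Thus the learner can estimate the coefficients of $F_a$ up to degree $r$, and wants to maximize $F_a(1)$. In general $F_a$ has a finite radius of convergence. Our main structural result is that it nevertheless extends to the whole plane, with bounds that do not involve $n$.

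\begin{proposition}\label{prop:mero}
For $A\in\cA_p$ and $a\in V$, there are entire functions $P,Q$ with real Taylor coefficients such that $QF_a=P$, $Q(1)=1$, and
\[
|P(z)|+|Q(z)|\le C\exp(C|z|^p)\qquad\text{for all }z\in\mathbb C.
\]
\end{proposition}

It follows that the score is a Lipschitz function of the local data, up to a superexponentially small error.

\begin{proposition}\label{prop:local}
Let $a$ and $a'$ be nodes of two, possibly different, models in $\cA_p$ that are in the same regime. For every $r\ge1$,
\[
|v_a-v_{a'}|\le C\sum_{k=1}^r\bigl|\E_aX_k-\E_{a'}X_k\bigr|+(C/r)^{r/p}.
\]
\end{proposition}

The error term cannot be improved, even if the entire law of the ball is known.

\begin{proposition}\label{prop:twins}
Fix $p\in\{1,2\}$, $r\ge1$ and a regime, and let $2^{r+1}$ divide $n$. There are $A\in\cA_p$ in this regime and disjoint sets $V_+,V_-$ of $n/4$ nodes each, such that:
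\begin{enumerate}
\item the unlabelled tree formed by generations $0,\dots,r$ has the same law under $\PP_a$ for all $a\in V_+\cup V_-$;
\item the rows of $A$ indexed by $V_+$ are identical, and $v_a\ge v_b+(c/r)^{r/p}$ for all $a\in V_+$ and $b\notin V_+$.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:mero} and~\ref{prop:twins} are proved in Appendices~\ref{app:mero} and~\ref{app:twins}. Proposition~\ref{prop:local} is derived in Section~\ref{sec:analysis}.

\section{Algorithm and main results}\label{sec:alg}

For a power series $H=\sum_kh_kz^k$ and $R\ge1$, write
\[
\|H\|_R=\sum_k|h_k|R^k,\qquad [H]_r=\sum_{k\le r}h_kz^k.
\]
The norm $\|\cdot\|_R$ is submultiplicative, and Cauchy's estimates give $\|H\|_R\le2\max_{|z|=2R}|H(z)|$ for entire $H$. Hence there is a constant $M\ge1$ such that the functions in Proposition~\ref{prop:mero} satisfy, for every $r\ge1$,
\begin{equation}\label{eq:M}
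\|Q\|_1\le M,\qquad\|Q\|_R\le M^r,\qquad\|P\|_R\le M^r,\qquad\text{where }R=r^{1/p}.
\end{equation}

Algorithm~\ref{alg:pade} looks for a quotient that obeys these bounds and fits the data. It is a linear program with $O(r)$ variables and constraints.

\begin{algorithm}[H]
\caption{\textsc{Extrapolate}$(\wh F)$}\label{alg:pade}
\textbf{Input:} A real polynomial $\wh F$ of degree at most $r$.
\begin{enumerate}
\item With $R=r^{1/p}$, minimize $\|[\wh Q\wh F-\wh P]_r\|_1$ over real polynomials $\wh P,\wh Q$ of degree at most $r+1$, subject to
\[
\wh Q(1)=1,\qquad\|\wh Q\|_1\le M,\qquad\|\wh Q\|_R\le M^r,\qquad\|\wh P\|_R\le M^r.
\]
\item Return $\wh P(1)$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} combines this estimator with the subsampling of \cite{ONL} and with successive elimination \cite{EMM}. In an observed ball, $Z_k$ means the number of nodes at distance $k$ from the seed. The constant $\rho_0$ is the lower bound on supercritical survival probabilities from Lemma~\ref{lem:bp}, and $C_1$ is the constant in \eqref{eq:batch} below.

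\begin{algorithm}[H]
\caption{\textsc{Pad\'e-Elimination}}\label{alg:main}
\textbf{Parameters:} $T,r,\alpha,p,\gamma,\ell,L$.\\
\textbf{Initialization:} Play one node $\lceil8\rho_0^{-2}\log T\rceil$ times. Declare the model supercritical if $Z_r>0$ in more than a fraction $3\rho_0/4$ of these rounds, and subcritical otherwise. Define $X_k$ by \eqref{eq:X} accordingly. Form $V_0$ from $\lceil\alpha^{-1}\log T\rceil$ independent uniform draws from $V$, and mark its nodes active. Let $m=\lceil16\log T\rceil$.\\
\textbf{For} $j=1,2,\dots$, until $T$ rounds have been played, \textbf{repeat}
\begin{enumerate}
\item Play each active node $a$ in $m$ batches of $4^j$ rounds.
\item For each batch, apply \textsc{Extrapolate} to the batch average of $\sum_{k\le r}X_kz^k$. Let $\wh v_a$ be a median of the $m$ results for node $a$.
\item Set $w_j=C_12^{-j}+(C_1/r)^{r/p}$. Deactivate every $a$ with $\wh v_a<\max_{b\text{ active}}\wh v_b-2w_j$.
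\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p\in\{1,2\}$, $\alpha\in(0,1)$, $T\ge2$ and $r\ge1$. For all sufficiently large $n$ and all $A\in\cA_p$, Algorithm~\ref{alg:main} satisfies
\[
R_T^\alpha\le c^*\Bigl(C\sqrt{T/\alpha}\,\log T+T\,(C/r)^{r/p}\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $\alpha\in(0,1/4)$, $T\ge2$ and $r\ge1$, and fix a regime. For all sufficiently large $n$ divisible by $2^{r+1}$ and every learner, there is $A\in\cA_p$ in this regime for which
\[
R_T^\alpha\ge c^*\max\Bigl\{c\sqrt T,\ T\,(c/r)^{r/p}\Bigr\}.
\]
\end{theorem}

Substituting a radius of order $\log T/\log\log T$ into the two theorems gives the minimax exponent.

\begin{corollary}\label{cor:main}
Fix $\alpha\in(0,1/4)$ and $\xi\ge0$. If $r=(\xi+o(1))\log T/\log\log T$ as $T\to\infty$, then
\[
\mathcal R_p(T,r)=T^{\max\{1/2,\;1-\xi/p\}+o(1)}.
\]
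In particular, regret $T^{1/2+o(1)}$ is achievable over general models if and only if $\xi\ge1$, and over positive semidefinite models if and only if $\xi\ge1/2$.
\end{corollary}

\section{Analysis}\label{sec:analysis}

Extrapolation often amplifies noise. The key to Theorem~\ref{thm:upper} is that Algorithm~\ref{alg:pade} amplifies it only by a constant factor, whatever the radius.

\begin{lemma}[Stable extrapolation]\label{lem:pade}
For $A\in\cA_p$, $a\in V$ and any input $\wh F$, the output of Algorithm~\ref{alg:pade} satisfies
\[
|\wh P(1)-v_a|\le2M^2\,\|[\wh F-F_a]_r\|_1+2M^{2r}r^{-r/p}.
\]
\end{lemma}

\begin{proof}
Let $\eta=\|[\wh F-F_a]_r\|_1$, and take $P,Q$ from Proposition~\ref{prop:mero}. In both series, replace $z^k$ by $z^{r+1}$ for every $k>r+1$. This preserves the values at $1$ and the coefficients up to degree $r$, and it does not increase the norms in \eqref{eq:M}. The resulting pair is therefore feasible, with objective value $\|[Q(\wh F-F_a)]_r\|_1\le M\eta$. Since $\|\wh Q\|_1\le M$, the minimizer satisfies
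\[
\|[\wh QF_a-\wh P]_r\|_1\le2M\eta.
\]
Now consider the entire function
\[
H=\wh QP-Q\wh P=Q\,(\wh QF_a-\wh P).
\]
The first expression gives $H(1)=v_a-\wh P(1)$ and $\|H\|_R\le2M^{2r}$. The second gives $\|[H]_r\|_1\le2M^2\eta$. The lemma follows from $|H(1)|\le\|[H]_r\|_1+R^{-r}\|H\|_R$.
\end{proof}

Applying Lemma~\ref{lem:pade} to both $a$ and $a'$, with the same input $\wh F=[F_{a'}]_r$, proves Proposition~\ref{prop:local}.

In the next two proofs we replace each observed ball by an independent branching-process tree rooted at the chosen node. By Lemma~\ref{lem:limit}, this changes the law of the $T$-round history by $o(1)$ in total variation, so it changes $R_T^\alpha/c^*$ by $o(1)$. The same lemma gives $c\le\Gamma/c^*\le C$ for large $n$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the estimates and the constant $\theta<1$ of Lemma~\ref{lem:bp}. Since $R_T^\alpha\le c^*T$, by enlarging $C$ we may assume that $r$ is large enough that $L\theta^{r-1}\le\rho_0/2$. Then $\PP_a(Z_r>0)$ is at most $\rho_0/2$ in the subcritical regime and at least $\rho_0$ in the supercritical regime. By Hoeffding's inequality, the declared regime is wrong with probability at most $1/T$. Also, except with probability $1/T$, the set $V_0$ contains a node with $c_a\ge c^*_\alpha$.

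Suppose the declared regime is correct. Since $\Var_aX_k\le C\theta^k$, the average $\wh F$ of a batch of $N$ rounds satisfies
\[
\E\|[\wh F-F_a]_r\|_1\le\sum_k\sqrt{\Var_a(X_k)/N}\le C/\sqrt N.
\]
By Markov's inequality and Lemma~\ref{lem:pade}, there is a constant $C_1$ such that
\begin{equation}\label{eq:batch}
\PP\Bigl(|\wh P(1)-v_a|>C_1N^{-1/2}+(C_1/r)^{r/p}\Bigr)\le\frac14.
\end{equation}
A median computed in phase $j$ is thus within $w_j$ of $v_a$, except with probability $e^{-m/8}\le T^{-2}$. At most $T$ such estimates are started, each on fresh samples. So all of them are accurate, except with probability $1/T$.

Assume that none of these three failures occurs. Then a node of maximal score in $V_0$ is never deactivated. A node played in phase $j\ge2$ has score within $4w_{j-1}$ of this maximum, and in phase $1$ the difference is at most $C$. Phase $j$ lasts at most $\min\{T,m|V_0|4^j\}$ rounds, and
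\[
\sum_{j\ge1}2^{-j}\min\{T,m|V_0|4^j\}\le4\sqrt{m|V_0|T}\le C\sqrt{T/\alpha}\,\log T.
\]
By Lemma~\ref{lem:limit}, $c^*_\alpha-c_{a_t}\le\Gamma(\max_{a\in V_0}v_a-v_{a_t}+o(1))$. Summing over the phases gives the claimed bound. The initialization and the three failures contribute at most $Cc^*\log T$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both bounds come from two models that differ by a relabelling of the nodes. Suppose their sets $O,O'$ of most influential nodes are disjoint and have size at least $n/4$, and that every other node has $c_a\le c^*-\Delta$. Since $\alpha<1/4$, we have $c^*_\alpha=c^*$. If the laws $\PP,\PP'$ of the two histories are within total variation distance $1/2$, the two regrets sum to at least
\begin{equation}\label{eq:twopoint}
\Delta\sum_{t=1}^T\bigl(\PP(a_t\notin O)+\PP'(a_t\in O)\bigr)\ge\Delta T/2.
\end{equation}

First take the model of Proposition~\ref{prop:twins}, together with the relabelling that exchanges $V_+$ and $V_-$ and fixes all other nodes. Every node generates trees with the same law in the two models, so the histories have the same law. The nodes of $V_+$ have equal influence by symmetry. By Lemma~\ref{lem:limit}, for large $n$ we can apply \eqref{eq:twopoint} with $O=V_+$, $O'=V_-$ and $\Delta=c^*(c/r)^{r/p}$.

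For the other bound, fix $d\in(\ell,1-\gamma)$ or $d\in(1+\gamma,L)$, according to the regime. Split $V$ into two equal classes $x\in\{0,1\}$, with intensity $d+\delta xx'$ between classes $x$ and $x'$. Here $\delta=\delta_0/\sqrt T$ for a small constant $\delta_0$, so the model lies in $\cA_1$. Its scores solve $v=\varphi(Av)$, with $\varphi$ as in \eqref{eq:phi} below. Writing $\bar v$ for the mean score, we get
\[
v(1)-v(0)=\varphi\bigl(d\bar v+\delta v(1)/2\bigr)-\varphi(d\bar v)\ge c\delta.
\]
The second model exchanges the two classes. The trees rooted in the two classes differ only through the number of class-$1$ children of the root, which is Poisson with mean $d/2$ or $(d+\delta)/2$. Their Kullback--Leibler divergence, in either direction, is therefore at most $\delta^2/(2d)$. By the chain rule and Pinsker's inequality, the histories are within total variation distance $\delta_0/(2\sqrt d)\le1/4$. Now \eqref{eq:twopoint} applies with $\Delta=c\,c^*/\sqrt T$.
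\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{What needs to be observed.}
The lower bound allows the learner to use the whole shape of the ball, whereas the algorithm uses only the number of nodes at each distance. In the supercritical regime it needs just one integer per round: the number of hops that the cascade lasted, censored at $r$. Our measure of locality is the radius. At the threshold radius a supercritical ball contains $T^{o(1)}$ nodes in expectation, and we do not claim to reduce the number of inspected nodes relative to \cite{LNO}.

\paragraph{Tightness of the bounds.}
For fixed $\alpha$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of order $\log T$ in the statistical term and by the constant inside $(C/r)^{r/p}$. Neither affects Corollary~\ref{cor:main}. Our constants are large, so the improvement over truncation is an asymptotic statement.

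\paragraph{The assumptions.}
The upper bound $L$ limits the number of large eigenvalues, and this is the source of the superexponential rate. The lower bound $\ell$ ensures a unique giant component and keeps supercritical survival probabilities away from zero. As in \cite{ONL}, we take $n$ large compared with the other parameters and exclude critical models. We leave open whether the same threshold holds uniformly as $\gamma\to0$. Theorem~\ref{thm:lower} also uses that the observations are unlabelled. A learner who sees identities can reseed at the boundary of an earlier ball, and our lower bound does not cover such strategies.

\appendix

\section{Multi-type branching processes}\label{app:bp}

Products, inequalities and scalar functions act on vectors coordinatewise. We use the following standard fact \cite[Sections~5 and~6]{BJR}: if $A$ has positive entries and $\lambda>1$, then $\rho$ is positive and is the only nonzero nonnegative solution of $\rho=1-e^{-A\rho}$. If $\lambda<1$, then $v=(I-A)^{-1}\one$. In both regimes, the score vector is therefore the unique positive solution of
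\begin{equation}\label{eq:phi}
v=\varphi(Av),\qquad\varphi(y)=\begin{cases}1+y&\text{in the subcritical regime,}\\1-e^{-y}&\text{in the supercritical regime.}\end{cases}
\end{equation}
Put $s=\one-\rho$, $B=\operatorname{diag}(s)A$ and $h_k(a)=\PP_a(Z_k>0)-\rho_a\in[0,1]$. In the subcritical regime, $s=\one$ and $B=A$. Conditioning on the first generation gives $\rho+h_{k+1}=1-e^{-A(\rho+h_k)}$, that is,
\begin{equation}\label{eq:h}
h_{k+1}=s\,(1-e^{-Ah_k}).
\end{equation}

\begin{lemma}\label{lem:bp}
There are constants $\rho_0,\theta\in(0,1)$ such that the following hold for $A\in\cA_2$.
\begin{enumerate}
\item In the subcritical regime, $\E_aZ_k\le L\theta^{k-1}$.
\item In the supercritical regime, $\rho_a\ge\rho_0$ and $h_k(a)\le\theta^k/\rho_0$.
\item In both regimes, $e^{-L}\le s_a\le1$, the spectral radius of $B$ is at most $\theta$, and $\Var_aX_k\le C\theta^k$.
\end{enumerate}
\end{lemma}

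\begin{proof}
Take $\rho_0=1-\exp\bigl(-\frac{\ell\gamma}{L(1+\gamma)}\bigr)$ and $\theta=\max\{1-\gamma,\sqrt{1-\rho_0}\}$. The bounds on $s$ follow from $s=e^{-A\rho}$.

In the subcritical regime, Cauchy--Schwarz gives $(A^k\one)_a\le Ln^{-1/2}\|A^{k-1}\one\|_2\le L\theta^{k-1}$ for $k\ge1$. Iterating the variance formula for a compound Poisson sum,
\[
\Var_aZ_k=\sum_{j=1}^k\bigl(A^j(A^{k-j}\one)^2\bigr)_a\le C\sum_{j=1}^k\theta^j\theta^{2(k-j)}\le C\theta^k.
\]

In the supercritical regime, take the inner product of $A\rho=-\log(1-\rho)$ with the positive Perron vector of $A$. This shows that some $a$ satisfies
\[
\lambda\rho_a\le-\log(1-\rho_a)\le\rho_a/(1-\rho_a),
\]
so that $\rho_a\ge\gamma/(1+\gamma)$. For every $b$ we have $(A\rho)_b\ge(\ell/L)(A\rho)_a\ge(\ell/L)\rho_a$, and hence $\rho_b\ge\rho_0$. The inequality $\log(1/y)\le(1-y)/\sqrt y$ on $(0,1]$ now gives
\[
B\rho=s\log(1/s)\le\sqrt s\,\rho\le\theta\rho.
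\]
Since $B$ and $\rho$ are positive, this bounds the spectral radius. By \eqref{eq:h} we have $h_{k+1}\le Bh_k$, and $h_0\le\rho/\rho_0$, so $h_k\le\theta^k\rho/\rho_0$. Finally, $\E_aX_k^2=\PP_a(Z_{k-1}>0,\,Z_k=0)\le h_{k-1}(a)$ for $k\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The bounds $c\le v_a\le C$ follow from Lemma~\ref{lem:bp}.

\emph{Coupling.} Explore the graph breadth first from one root, or from two distinct roots in turn. Reveal edges one at a time, and stop each exploration once it has found $k$ nodes. When processing a node $i$, couple the indicator of each unexamined edge $ij$ with the $\mathrm{Poi}(A_{ij})$ number of children of type $j$. Some pair disagrees with probability at most $\sum_jA_{ij}^2\le L^2/n$. A child of an already discovered type appears with probability at most $2kL/n$. Hence, except with probability $Ck^2/n$, the explorations agree with those of independent branching processes. Since $\E_a(Z_0+\dots+Z_j)\le(1+L)^j$, exploring to depth $r+1$ and then letting $k$ grow proves the first assertion.

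\emph{Subcritical regime.} Let $Y=\sum_kZ_k$. Lemma~\ref{lem:bp} and Minkowski's inequality give $\E_aY^2\le C$. Counting paths from $a$ gives $c_a\le v_a$. The coupling gives
\[
c_a\ge\E_a\min\{Y,k\}-o(1)\ge v_a-C/k-o(1)
\]
for every fixed $k$, as required.

\emph{Supercritical regime, upper bound.} By the coupling,
\[
c_a\le k+\sum_{b\ne a}\PP(|\cC_a|\ge k,\,|\cC_b|\ge k)\le\sum_b\PP_a(Y\ge k)\,\PP_b(Y\ge k)+o(n).
\]
Moreover, $\PP_a(Y\ge k)\le\rho_a+\theta^j/\rho_0+(1+L)^j/k$ for every $j$. Taking $j$ and then $k$ large gives $c_a\le\rho_a\Gamma+o(n)$.

\emph{Supercritical regime, lower bound.} We use sprinkling. Fix $\eps\in(0,1/2)$. By strict concavity and compactness, there is $\delta\in(0,1)$ such that
\[
1-e^{-(1-\delta)(1-\eps)y}\ge(1-\eps)(1-e^{-y})\qquad\text{for all }y\in[\rho_0,L].
\]
The coordinates of $A\rho$ lie in this interval. Iterating the monotone map $f\mapsto1-e^{-(1-\delta)Af}$ from $\one$ therefore shows that the survival probabilities for $(1-\delta)A$ are at least $(1-\eps)\rho$.

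Couple $G(n,A)$ so that it contains independent graphs $G'$ and $G''$, where $G'$ has law $G(n,(1-\delta)A)$ and $G''$ has all edge probabilities equal to $\delta\ell/n$. Let $U$ be the union of the components of $G'$ with at least $k$ nodes. The two-root coupling gives $\PP(a,b\in U)\ge(1-\eps)^2\rho_a\rho_b-o(1)$. Together with Chebyshev's inequality, it also gives $|U|\ge\rho_0n/4$ with probability $1-o(1)$.

Condition on such a $G'$. Cut each component in $U$ into blocks of exactly $k$ nodes, leaving fewer than $k$ over. There are at least $\rho_0n/(8k)$ blocks. For large $n$, the edges of $G''$ induce on the blocks an Erd\H{o}s--R\'enyi graph with edge probability at least $\delta\ell k^2/(2n)$, whose mean degree grows at least linearly in $k$. For large $k$, its giant component contains a fraction at least $1-\eps$ of the blocks with probability $1-o(1)$. By symmetry, any two given blocks are then connected with probability at least $1-2\eps-o(1)$. Each block lies inside a component of $G'$, so
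\[
\PP(b\in\cC_a)\ge\rho_a\rho_b-4\eps-o(1).
\]
Summing over $b$ and letting $\eps\to0$ gives $c_a\ge\rho_a\Gamma-o(n)$. Since $\Gamma\ge\rho_0n$, the lemma follows.
\end{proof}

\section{The proof of Proposition~\ref{prop:mero}}\label{app:mero}

We construct an entire function that vanishes at every possible pole of $F_a$, and then bound $F_a$ on circles that avoid these poles.

\paragraph{Step 1: the denominator.}
The matrix $B$ is self-adjoint for the inner product $n^{-1}\sum_af_a\overline{g_a}/s_a$. It is similar to $\operatorname{diag}(\sqrt s)\,A\operatorname{diag}(\sqrt s)$, which has entries in $[0,L/n]$ and is positive semidefinite when $p=1$. Use the trace of this matrix if $p=1$, and its Frobenius norm if $p=2$. With Lemma~\ref{lem:bp}, we find that the eigenvalues $\sigma_1,\dots,\sigma_n$ of $B$ are real and satisfy
\[
|\sigma_i|\le\theta,\qquad\sum_i|\sigma_i|^p\le L^p.
\]
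For a multi-index $\nu\in\mathbb N_0^n$, let $\sigma^\nu=\prod_i\sigma_i^{\nu_i}$. These products are still $p$-summable, with a bound independent of $n$:
\begin{equation}\label{eq:Lambda}
\sum_{\nu\ne0}|\sigma^\nu|^p\le\prod_i\frac1{1-|\sigma_i|^p}\le\Lambda:=\exp\Bigl(\frac{L^p}{1-\theta}\Bigr).
\end{equation}
Let $e_1(y)=1-y$ and $e_2(y)=(1-y)e^y$. Then $|e_p(y)|\le\exp(|y|^p)$ on $\mathbb C$. For real $|y|\le\theta$, we have $\log e_p(y)=-\sum_{k\ge p}y^k/k\ge-|y|^p/(1-\theta)$. Hence
\[
Q(z)=\prod_{\nu\ne0}\frac{e_p(\sigma^\nu z)}{e_p(\sigma^\nu)}
\]
is entire, has real coefficients, and satisfies $Q(1)=1$ and $|Q(z)|\le C\exp(\Lambda|z|^p)$. Its order of vanishing at $z_0$ is the number of $\nu\ne0$ with $\sigma^\nu z_0=1$.

It now suffices to prove the following claim.

\medskip
\noindent\textbf{Claim.} \emph{For every $R\ge2$, the function $QF_a$ extends analytically to $|z|<3R$, and there is $t\in[R,2R]$ such that $|F_a(z)|\le\exp(C\log^2R)$ on $|z|=t$.}
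\medskip

Indeed, $P=QF_a$ is then entire, and the maximum principle gives $\max_{|z|\le R}|P(z)|\le C\exp(CR^p)$ for all $R\ge2$.

\paragraph{Step 2: a good circle.}
By \eqref{eq:Lambda}, at most $N=\Lambda(3R)^p$ multi-indices $\nu\ne0$ have $|\sigma^\nu|\ge1/(3R)$. The intervals of radius $R/(4N)$ around the corresponding points $1/|\sigma^\nu|$ have total length at most $R/2$. Choose $t\in[R,2R]$ outside these intervals. On $|z|=t$ we have $|1-z\sigma^\nu|\ge1/(12N)$ for these $\nu$, and $|1-z\sigma^\nu|\ge1/3$ for all other $\nu\neq0$.

The operator $B^{\otimes j}$ acts on functions on $V^j$. It is self-adjoint for the product inner product, whose norm we denote by $\|\cdot\|_*$, and its eigenvalues are the $\sigma^\nu$ with $\sum_i\nu_i=j$. We also have
\[
\|f\|_*\le e^{Lj/2}\|f\|_\infty,\qquad\|B^{\otimes j}f\|_\infty\le L^j\|f\|_*.
\]
The identity $(I-zB^{\otimes j})^{-1}=I+zB^{\otimes j}(I-zB^{\otimes j})^{-1}$ therefore yields
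\begin{equation}\label{eq:res}
\|(I-zB^{\otimes j})^{-1}\|_{\infty\to\infty}\le1+24RN\,L^je^{Lj/2}\qquad\text{on }|z|=t.
\end{equation}
By self-adjointness, all poles of $(I-zB^{\otimes j})^{-1}$ are simple.

In the subcritical regime $F_a(z)=((I-zB)^{-1}\one)_a$, so the claim follows from the case $j=1$.

\paragraph{Step 3: the supercritical regime.}
Define functions on $V^j$ by $H_j(z)=\sum_{k\ge0}z^kh_k^{\otimes j}$, initially for $|z|<1$. Then
\[
F_a(z)=\rho_a+(1-z)H_1(z)(a).
\]
Take the $j$-th tensor power of \eqref{eq:h} and expand the exponentials. This gives
\[
h_{k+1}^{\otimes j}=\sum_{m\ge j}U_{j,m}h_k^{\otimes m},
\]
where, for a function $f$ on $V^m$,
\[
(U_{j,m}f)(a_1,\dots,a_j)=(-1)^{m-j}\sum_{\substack{m_1+\dots+m_j=m\\m_1,\dots,m_j\ge1}}\Bigl(\prod_{i=1}^j\frac{s_{a_i}}{m_i!}\Bigr)(A^{\otimes m}f)(\underbrace{a_1,\dots,a_1}_{m_1},\dots,\underbrace{a_j,\dots,a_j}_{m_j}).
\]
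In particular $U_{j,j}=B^{\otimes j}$. Since $\|A^{\otimes m}\|_{\infty\to\infty}\le L^m$, we have
\begin{equation}\label{eq:U}
\sum_{m\ge j}\|U_{j,m}\|_{\infty\to\infty}\le(e^L-1)^j\le e^{Lj}.
\end{equation}

Let $J\ge1$ be the least integer with $3R\theta^{J+1}\le1/2$, so that $J\le C\log R$. Multiplying by $z^{k+1}$ and summing over $k$, we obtain for $1\le j\le J$ the triangular system
\begin{equation}\label{eq:tri}
(I-zB^{\otimes j})H_j(z)=h_0^{\otimes j}+z\sum_{m=j+1}^JU_{j,m}H_m(z)+zE_j(z),
\end{equation}
where $E_j(z)=\sum_kz^k\sum_{m>J}U_{j,m}h_k^{\otimes m}$. By \eqref{eq:U} and $\|h_k\|_\infty\le\min\{1,\theta^k/\rho_0\}$, the function $E_j$ is analytic on $|z|<3R$, and there
\[
\|E_j(z)\|_\infty\le e^{LJ}\rho_0^{-J-1}\sum_k(3R\theta^{J+1})^k\le R^C.
\]

Solve \eqref{eq:tri} for $j=J,J-1,\dots,1$. This continues each $H_j$ meromorphically to $|z|<3R$. Step $j$ raises the largest pole order at a point $z_0$ by at most one, and only if $\sigma^\nu z_0=1$ for some $\nu$ with $\sum_i\nu_i=j$. Different steps involve different $\nu$. The order of the pole of $H_1$ at $z_0$ is thus at most the order of the zero of $Q$, so $QF_a$ is analytic on the disc.

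On $|z|=t$, the bounds \eqref{eq:res} and \eqref{eq:U}, together with $J\le C\log R$, give
\[
\|H_j(z)\|_\infty\le R^C\Bigl(1+\max_{j<m\le J}\|H_m(z)\|_\infty\Bigr),
\]
where an empty maximum is zero. Therefore $\|H_1(z)\|_\infty\le(2R^C)^J\le\exp(C\log^2R)$. This proves the claim. \qed

\section{The proof of Proposition~\ref{prop:twins}}\label{app:twins}

Each node will carry $r$ hidden signs. The first sign affects expected degrees, and each further sign affects only how a node connects to nodes with neighboring signs. Information then travels along a chain of $r$ links. The task is to give every link strength of order $r^{-1/p}$ while keeping the intensities bounded.

\paragraph{Step 1: the model.}
Fix $d\in(\ell,1-\gamma)$ or $d\in(1+\gamma,L)$, according to the regime. Let $\eps$ be a small constant, and put $R=r^{1/p}$ and $\beta=\eps/R$. For $\omega\in\{-1,1\}^r$ and $S\subseteq\{1,\dots,r\}$, write $\chi_S(\omega)=\prod_{t\in S}\omega_t$. We set $\max\emptyset=0$. Kernels act on functions by averaging over the second argument.

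If $p=1$, let
\[
W(\omega,\omega')=\beta\sum_{t=1}^{r-1}(\omega_t+\omega_{t+1})(\omega'_t+\omega'_{t+1}).
\]
If $p=2$, this sum is not bounded uniformly in $r$, and we use Riesz products instead. Let $\pi_1=(1\,2)(3\,4)\cdots$ and $\pi_2=(2\,3)(4\,5)\cdots$ be involutions of $\{1,\dots,r\}$, with unpaired points fixed. Let
\[
W(\omega,\omega')=\eps\sum_{j=1}^2\operatorname{Im}\prod_{t=1}^r\Bigl(1+\frac{\mathrm i}{\sqrt r}\,\omega_t\,\omega'_{\pi_j(t)}\Bigr).
\]
Each product has modulus $(1+1/r)^{r/2}<2$. Expanding the products gives
\[
W\chi_S=\eps\operatorname{Im}(\mathrm i^{|S|})\,r^{-|S|/2}\,(\chi_{\pi_1S}+\chi_{\pi_2S}).
\]
For both values of $p$, the kernel $W$ thus has the following properties.
\begin{enumerate}
\item[(W1)] It is symmetric, $|W|\le4\eps$, and $W\chi_\emptyset=0$.
\item[(W2)] $W\chi_S$ is a combination of characters $\chi_{S'}$ with $|S'|=|S|$ and $\max S'\le\max S+1$. The absolute values of the coefficients sum to at most $4\beta$.
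\item[(W3)] $W\omega_t$ has nonnegative coefficients. For $t<r$, its coefficient of $\omega_{t+1}$ is at least $\beta$.
\end{enumerate}

Divide $V$ equally among the types $(x,\omega)\in\{0,1\}\times\{-1,1\}^r$. For $0\le\tau\le\beta$, let the entry of $\overline A$ between types $(x,\omega)$ and $(x',\omega')$ be
\begin{equation}\label{eq:kernel}
d+\eps xx'+\beta\omega_r\omega'_r+(1-x)(1-x')\bigl[W(\omega,\omega')+\tau(1+\omega_1)(1+\omega'_1)\bigr].
\end{equation}
All entries, and hence also $\lambda$, are within $10\eps$ of $d$. For $p=1$, every summand is positive semidefinite. So for small $\eps$ the model belongs to $\cA_p$ and lies in the chosen regime. Let $K_\tau$ be the operator with kernel \eqref{eq:kernel}. It is the action of $A$ on functions of the type.

Call the nodes with $x=1$ \emph{hubs}, and let $V_\pm$ be the set of hubs with $\omega_r=\pm1$. The row of a hub depends only on $\omega_r$.

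\paragraph{Step 2: the hubs look alike.}
Let $\cF_t$ be the space of functions of $(x,\omega_1,\dots,\omega_t)$. If $t<r$ and $f\in\cF_t$, then $f$ is orthogonal to $\omega_r$. By (W2) and \eqref{eq:kernel}, $K_\tau f$ then belongs to $\cF_{t+1}$ and is constant on the hubs.

For a rooted unlabelled tree $\mathfrak t$ of height at most $t$, let $f_{t,\mathfrak t}(x,\omega)$ be the probability that generations $0,\dots,t$ form $\mathfrak t$ when the root has type $(x,\omega)$. Classify the children of the root by their own depth-$t$ trees. The numbers of children in the classes are independent Poisson variables with means $(K_\tau f_{t,\mathfrak t})(x,\omega)$, and they determine the tree up to depth $t+1$. By induction, $f_{t,\mathfrak t}\in\cF_t$ for all $t\le r$. The step from $t=r-1$ to $t=r$ shows that all hubs have the same depth-$r$ law. This proves the first assertion.

\paragraph{Step 3: analytic dependence on $\tau$.}
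For a complex function $f(x,\omega)=\sum_S\wh f(x,S)\chi_S(\omega)$, define
\[
\|f\|=\sum_SR^{\max S}\max_x|\wh f(x,S)|.
\]
This norm dominates the supremum norm. It satisfies $\|fg\|\le\|f\|\|g\|$, because $\max(S\triangle S')\le\max S+\max S'$. Write $K_\tau=d\Pi+D_\tau$, where $\Pi f$ is the mean of $f$, so that $\|\Pi\|\le1$. The four terms of $D_\tau$ in \eqref{eq:kernel} have operator norms at most $\eps$, $\beta$, $2\beta R$ and $|\tau|R$, respectively. Hence
\[
\|D_\tau\|\le5\eps\qquad\text{for all complex }\tau\text{ with }|\tau|\le\beta.
\]

Let $u>0$ solve the scalar equation $u=\varphi(du)$, and put $\mu_0=\varphi'(du)$. Lemma~\ref{lem:bp}, applied to the constant matrix, gives $\mu_0d\le\theta$. Thus $\|(I-\mu_0d\Pi)^{-1}\|\le1/(1-\theta)$. With $v=u+f$ and $y=d\Pi f+D_\tau(u+f)$, the equation $v=\varphi(K_\tau v)$ becomes
\[
f=(I-\mu_0d\Pi)^{-1}\Bigl[\mu_0D_\tau(u+f)+\bigl(\varphi(du+y)-\varphi(du)-\mu_0y\bigr)\Bigr].
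\]
The last term is an entire power series in $y$ with no terms of degree below two. Consider the ball $\|f\|\le C_0\eps$, where $(1+C_0)\eps\le1$. By submultiplicativity, on this ball the right-hand side has norm at most $C\eps+C(1+C_0)^2\eps^2$ and Lipschitz constant at most $C(1+C_0)\eps$. Choose $C_0$ large and then $\eps$ small, both independently of $r$. The right-hand side is then a contraction of the ball. From now on $\eps<1/5$ is fixed.

The iterates from $f=0$ are analytic in $\tau$ and converge uniformly. They give a solution $v^\tau$ that is analytic on $|\tau|<\beta$ and satisfies $\|v^\tau-u\|\le C_0\eps<u$. For real $\tau\ge0$ it is real and positive, so by \eqref{eq:phi} it is the score vector. Let $g$ be its derivative at $\tau=0$. For $0\le\tau\le\beta/2$, Cauchy's estimates give
\begin{equation}\label{eq:taylor}
\|v^\tau-v^0\|\le C\tau/\beta,\qquad\|v^\tau-v^0-\tau g\|\le C\tau^2/\beta^2.
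\end{equation}

\paragraph{Step 4: the gap.}
By (W1), $K_0$ preserves $\cF_0$, so $v^0$ depends only on $x$. Since $\varphi'\ge e^{-L}$ on the relevant range,
\begin{equation}\label{eq:hub}
v^0(1)-v^0(0)=\varphi\bigl(d\Pi v^0+\eps v^0(1)/2\bigr)-\varphi(d\Pi v^0)\ge c.
\end{equation}
Let $\mu=\varphi'(K_0v^0)$, a function of $x$ with values in $[e^{-L},1]$. Differentiating $v^\tau=\varphi(K_\tau v^\tau)$ gives
\[
g=\mu K_0g+\tfrac12v^0(0)\,\mu\,(1-x)(1+\omega_1).
\]
Both $K_0$ and multiplication by $\mu$ preserve the degree $|S|$. In degree one $K_0=D_0$, and $\|\mu D_0\|\le5\eps<1$. The degree-one part of $g$ is therefore
\[
\tfrac12v^0(0)\sum_{k\ge0}(\mu D_0)^k\bigl[\mu\,(1-x)\,\omega_1\bigr].
\]
By (W3), the matrix of $\mu D_0$ in the basis $\{x\omega_t,\,(1-x)\omega_t\}_{t\le r}$ is nonnegative. Each of the $r$ transitions
\[
(1-x)\omega_1\to(1-x)\omega_2\to\dots\to(1-x)\omega_r\to x\omega_r
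\]
has weight at least $e^{-L}\beta/2$. Keeping only this path, we get a constant $\delta_1$ such that
\[
\wh g(1,\{r\})\ge c\,(e^{-L}\beta/2)^r\ge\delta_1^rR^{-r}.
\]
The coefficient of $\omega_r$ has weight $R^r$ in our norm, and it vanishes for $v^0$. So \eqref{eq:taylor} gives
\[
\wh{v^\tau}(1,\{r\})\ge\tau R^{-r}\bigl(\delta_1^r-C\tau/\beta^2\bigr).
\]

Finally, take $\tau=\delta_2^r$ for a small constant $\delta_2$. Since $\beta^{-2}\le r^2/\eps^2\le4^r/\eps^2$, we can choose $\delta_2$ so that, for every $r\ge1$, we have $\tau\le\beta/2$, the last bracket is at least $\delta_1^r/2$, and $\|v^\tau-v^0\|$ is at most a quarter of the constant in \eqref{eq:hub}. Every hub then exceeds every non-hub in score by a constant. The score of a hub depends only on $\omega_r$, and the scores on $V_+$ exceed those on $V_-$ by
\[
2\,\wh{v^\tau}(1,\{r\})\ge(\delta_1\delta_2)^r\,r^{-r/p}.
\]
This proves the second assertion. \qed

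\end{document}
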